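\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{amsthm}

\def\R{\mathbf{R}}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\1{\mathbf{1}}
\def\D{\mathcal{D}}
\def\al{\alpha}
\def\be{\beta}
\def\ga{\gamma}
\def\de{\delta}
\def\ep{\varepsilon}
\def\ka{\varkappa}
\def\ph{\varphi}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}

\begin{document}
\title{Cube-root fluctuations around the mixed equilibrium of the botnet defense game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the botnet defense game of Kolokoltsov and Bensoussan there can be an interval of prices for which the stationary mean-field solution has to be mixed. We ask how a finite number $N$ of computer owners sustain this solution. We assume that defense affects only the susceptibility of the defended computer and that decisions are executed fast. The game has a fixed finite duration, starts within $O(N^{-1/2})$ of the mixed solution and has its value function as the terminal cost. If the defense also switches spontaneously, at an arbitrarily small fixed rate, then in every Nash equilibrium the number of infected computers at a typical time fluctuates on the scale $N^{1/3}$, and the number of defended ones on the scale $N^{2/3}$. History-dependent and asymmetric equilibria are included. Seen from a uniformly chosen moment on the time scale $N^{-1/3}$, the fluctuations converge to a non-Gaussian stationary process that does not depend on the equilibria chosen. Without spontaneous switching the same holds for owners who neglect their own influence on the epidemic.
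\end{abstract}

{\bf Mathematics Subject Classification (2020)}: 91A16, 91A15, 60F17, 60J27.

\section{Introduction}

A botnet grows through the direct attacks of its herder and through contagion from the machines already captured. The owner of a computer can reduce both risks by paying for a defense system, and the value of doing so depends on what the other owners do. Kolokoltsov and Bensoussan \cite{KB} described this situation by a mean-field game (MFG) with four states, and studied its stationary solutions in pure strategies when decisions are executed fast. For extensions of the model and its turnpike solutions see \cite{KM}.

Theorem 5.2 (1) of \cite{KB} exhibits an interval of prices with no such solution. If the susceptible computers are defended, infection is too rare to justify the price, and if they are not, it is too frequent to be ignored. In the infinite population the gap is filled by a mixed solution, as one expects from \cite{DGG}, \cite{Neu}. In this solution the susceptible owners are indifferent, so nothing induces them to buy the defense in the right proportion. In a finite population the infection level is noisy, and each small deviation gives all of them the same incentive. What, then, do $N$ rational owners do at these prices, and how close do they stay to the mixed solution?

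Independent use of the mixed strategy would give Gaussian fluctuations of order $\sqrt N$. Rational owners behave differently: they make the number of infected computers much steadier, at the expense of much larger swings in the number of defended ones. The exponents are easy to guess. In time $t$ the noise moves the infected fraction by $\sqrt{t/N}$. Acting together, the owners can move the defended fraction by $t$, and hence the infected fraction by $t^2$. The two effects balance at $t=N^{-1/3}$. We prove that selfish owners reach exactly these scales, and we identify the limiting process. We work on a finite horizon with fast execution, under the simplifying assumptions of \cite{KB}, and with initial and terminal data matching the mixed solution. The result covers all Nash equilibria when the switching rates are bounded away from zero. Without this bound it covers all profiles satisfying the consistency condition of \cite{KB}, imposed on the $N$-player chain.

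The known central limit theorems for Nash equilibria are of a different kind. After the introduction of MFGs in \cite{LL}, \cite{HMC} and the work \cite{CDLL} on the master equation, they were proved in \cite{CP}, \cite{BC} for finite state spaces and in \cite{DLR} for diffusions. They require a regular solution of the master equation and an optimal control depending continuously on the value function, and they give the scale $\sqrt N$. Without the master equation, Lacker \cite{La} characterized the limits of closed-loop equilibria of nondegenerate diffusion games at the level of the law of large numbers. Rates were obtained under further structural assumptions, see e.g.\ \cite{PT}, \cite{CJR}. The case studies \cite{CDFP}, \cite{NST} concern games with several MFG solutions. We know of no earlier fluctuation theorem for closed-loop equilibria around a stationary solution at which the players are indifferent.

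Several ideas below are borrowed. That the average influence of one player on a noisy outcome is $O(N^{-1/2})$ goes back to \cite{FLP}, \cite{AS}, and we treat a unilateral deviation by a change of measure as in \cite{La}. Our Lyapunov functions are modifications of the duality pairing of \cite{LL}, and the uniqueness proof uses the coupling of \cite{YW}.

Section \ref{secmodel} sets up the $N$-player game and the mixed solution. Section \ref{secHJB} shows that in a Nash equilibrium the owners behave almost as if they had no influence on the epidemic. Section \ref{secdev} bounds the fluctuations under such behavior, and Section \ref{seclim} proves uniqueness for the limiting system. These results are put together in Section \ref{secmain}, which contains the main theorems. Section \ref{secdisc} lists what remains open.

\section{The model}
\label{secmodel}

Each of $N$ computers is in one of the states of $\Sigma=\{DI,DS,UI,US\}$: defended or unprotected, infected or susceptible. For $j\in\Sigma$ let $\bar j$ be the state with the other first letter. Let $X^i_t$ be the state of computer $i$ and $x_t$ the empirical distribution, and put
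\[
y=x_{DI}+x_{UI},\qquad z=x_{DS},\qquad x_D=x_{DI}+x_{DS}.
\]
The effort $v_H$ of the herder is fixed. We adopt the two simplifying assumptions of \cite{KB}, by which neither the recovery nor the infectiousness of a computer depends on its defense. Thus infected computers recover at a rate $q>0$, and the transitions $DS\to DI$ and $US\to UI$ have the rates
\[
\al(y)=q^D_{inf}v_H+\be_Dy,\qquad \be(y)=q^U_{inf}v_H+\be_Uy,
\]
where $0<q^D_{inf}v_H<q^U_{inf}v_H$ and $0\le\be_D\le\be_U$. We write $\ga=\be-\al>0$.

The transition $j\to\bar j$ has the rate $\eta+\la u$, where $u\in[0,1]$ is the control of the owner. The constant $\eta\ge0$ is the rate of spontaneous switching, and $\eta=0$ is the model of \cite{KB} with mixed actions allowed. We denote all these rates by $Q_{jl}(y,u)$ and put $\La=\la+2\eta$. The running cost is $k=k_D\1_D+k_I\1_I$ with $k_D,k_I>0$.

The concave functions
\[
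f_D(y)=\al(y)(1-y)-qy,\qquad f_U(y)=\be(y)(1-y)-qy
\]
have unique zeros $y_D<y_U$ in $(0,1)$. Let $\ka(y)=\ga(y)/(\be(y)+q)$. Throughout we assume that the price lies in the gap found in \cite{KB}:
\begin{equation}
\label{gap}
\ka(y_D)<k_D/k_I<\ka(y_U).
\end{equation}
We have $\ka'=\nu/(\be+q)^2$, where
\[
\nu=(\be_U-\be_D)(\be+q)-\be_U\ga
\]
does not depend on $y$. So the gap is nonempty exactly when $\nu>0$, which forces $\be_U>\be_D$. This is the case, for instance, if $\be_U>0$ and the defense stops a fixed proportion of all infections. Let $y^\infty\in(y_D,y_U)$ be the root of $\ka(y)=k_D/k_I$. The words ``for large $\la$'' will mean $\la\ge\la_0$, where $\la_0$ depends only on the other rates and on $k_D,k_I$.

If $u_j$ is the mean control of the owners in state $j$, the drifts of $y$, $z$ and $x_{DI}$ are respectively
\begin{equation}
\label{kin}
\left\{
\begin{aligned}
& v=f_U(y)-\ga(y)z,\\
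& a=b(x)+\la(x_{US}u_{US}-zu_{DS}),\\
& \al(y)z+\eta y-(\La+q)x_{DI}+e,
\end{aligned}
\right.
\end{equation}
where
\[
b(x)=qx_{DI}-\al(y)z+\eta(x_{US}-z),\qquad e=\la\bigl(x_{UI}u_{UI}+x_{DI}(1-u_{DI})\bigr).
\]
In particular $-B(x)\le a\le A(x)$, with $A(x)=\la x_{US}+b(x)$ and $B(x)=\la z-b(x)$.

The Hamiltonian of an individual owner is
\[
H_j(y,g)=k(j)+\min_{u\in[0,1]}\sum_lQ_{jl}(y,u)(g(l)-g(j)),\qquad g\in\R^\Sigma .
\]
It depends on $g$ only through
\[
\ph=g(US)-g(DS),\qquad \psi=g(UI)-g(DI),\qquad w=g(UI)-g(US).
\]
With $r^\pm=\max(\pm r,0)$, direct subtraction gives
\begin{equation}
\label{Hdiff}
\left\{
\begin{aligned}
& H_{DS}-H_{US}=(\La+\al)\ph-\al\psi-\ga w+k_D,\\
& H_{DI}-H_{UI}=(\La+q)\psi-q\ph+k_D,\\
& H_{US}-H_{UI}=(q+\be)w-k_I+\eta(\psi-\ph)+\la(\psi^+-\ph^+).
\end{aligned}
\right.
\end{equation}

The stationary HJB equation for the average cost requires $H_j(y^*,g^*)=\mu^*$ for all $j$. We look for a solution with $\ph^*=0$; a star on $\al,\be,\ga$ denotes the value at $y^*$. By \eqref{Hdiff} this means
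\[
\psi^*=-\frac{k_D}{\La+q},\qquad w^*=\frac{k_I-\eta\psi^*}{q+\be^*},\qquad
\ka(y^*)(k_I-\eta\psi^*)=k_D-\al^*\psi^*.
\]
For large $\la$ the last equation is a $C^1$-small perturbation of $\ka(y)k_I=k_D$. Hence it has a unique root $y^*\in[0,1]$, and $y^*\to y^\infty$ as $\la\to\infty$. Since $\psi^*<0$, the optimal controls of the infected are $u_{DI}=1$, $u_{UI}=0$, so that $e=0$. The first and third drifts in \eqref{kin} then vanish for
\[
z^*=\frac{f_U(y^*)}{\ga^*},\qquad x^*_{US}=-\frac{f_D(y^*)}{\ga^*},\qquad
x^*_{DI}=\frac{\al^*z^*+\eta y^*}{\La+q},\qquad x^*_{UI}=y^*-x^*_{DI}.
\]
The numbers $z^*$, $x^*_{US}$, $x^*_{UI}$ have positive limits as $\la\to\infty$. Therefore, for large $\la$,
\begin{equation}
\label{const}
A=A(x^*)>0,\qquad B=B(x^*)>0,\qquad \Gamma=(\be_U-\be_D)w^*+\be_D\psi^*>0 .
\end{equation}
In particular some controls of the susceptible owners, who are indifferent, make $a=0$. This gives the following.

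\begin{prop}
\label{propmixed}
Under \eqref{gap} and for large $\la$, the triple $(x^*,g^*,\mu^*)$ solves the stationary MFG problem in mixed strategies.
\end{prop}

We now define the $N$-player game corresponding to this solution. Fix $T>0$. The initial states may have any law such that
\begin{equation}
\label{init}
\E|x_0-x^*|^2\le C_0/N,
\end{equation}
with $C_0$ independent of $N$; for example, they may be independent with law $x^*$. A {\it strategy} $u^i$ is a predictable $[0,1]$-valued functional of the whole history of $X=(X^1,\dots,X^N)$. A profile of strategies determines the law $\P$ of $X$, and owner $i$ pays
\begin{equation}
\label{cost}
J^i=\E\Bigl[\int_0^Tk(X^i_t)\,dt+g^*(X^i_T)\Bigr].
\end{equation}
A profile is a {\it $\de$-Nash equilibrium} if no owner can lower her cost by more than $\de$ by changing her strategy. The others keep their functionals, so they do react to her moves.

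Given a profile, consider an outsider who observes everything and is exposed to the infection, but is not counted in $y$. Her HJB equation is
\begin{equation}
\label{BSDE}
G_t=\E_t\Bigl[g^*+\int_t^TH(y_r,G_r)\,dr\Bigr],
\end{equation}
where $\E_t$ is the expectation given the history up to $t$. Since $H$ is Lipschitz in $g$, Picard iteration gives a unique bounded c\`adl\`ag solution, with a bound independent of $N$ and of the profile. Put $d^i=G(\bar X^i)-G(X^i)$, and define the {\it mean regret} $\ep$ of the profile by
\[
\rho^i=\la\bigl(u^id^i-\min(d^i,0)\bigr)\ge0,\qquad
\ep=\frac1N\sum_i\E\int_0^T\rho^i_t\,dt .
\]
We call the profile {\it consistent} if $\ep=0$. This is the condition $u^{ind}=u^{com}$ of \cite{KB}, with the $N$-player chain in place of its deterministic limit.

\begin{prop}
\label{propexist}
For every $N$ and $\eta\ge0$ there exist a Nash equilibrium and a consistent profile.
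\end{prop}

\begin{proof}
Let $L^u$ be the generator of $X$ under Markov controls $u^i(t,X)$. Consider the system
\[
-\partial_tV^i=k(X^i)+L^uV^i,\qquad V^i(T,X)=g^*(X^i),
\]
where $u^i(t,X)$ minimizes $u$ times the change of $V^i(t,X)$ under $X^i\to\bar X^i$. The right side is affine in $u$, and the admissible $u$ form a product of intervals that is upper semicontinuous in $V$. So this is an upper semicontinuous differential inclusion with nonempty convex compact values and linear growth. It has a solution on $[0,T]$, realized by a measurable $u$ (see \cite{AC}). Each $V^i$ solves the HJB equation of owner $i$, so $u$ is a Nash equilibrium.

The same argument applies to $-\partial_tG=H(y,G)+L^uG$, $G(T,X)=g^*$, with $u^i$ minimizing $ud^i$. Then $G(t,X_t)$ solves \eqref{BSDE} and $\ep=0$.
\end{proof}

From now on \eqref{gap} and \eqref{init} hold and $\la$ is large and fixed. Constants $c,C>0$ and those in $O(\cdot)$ depend neither on $N$ nor on the profile. We write
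\[
\|f\|_p=\Bigl(\E\int_0^T|f_t|^p\,dt\Bigr)^{1/p},\qquad \xi=y-y^*,
\]
and $\D f$ for the drift of a process $f$, so that $f-\int\D f\,dt$ is a martingale.

\section{Analysis of the HJB equation}
\label{secHJB}

Fix any profile and let $h_t=G_t-g^*-\mu^*(T-t)\1$. From here on $\ph,\psi,w$ denote the differences formed from $G_t$, and $\hat\psi=\psi-\psi^*$, $\hat w=w-w^*$. Thus $\ph,\hat\psi,\hat w$ are linear functions of $h$. Since $H(y,g^*)$ is affine in $y$,
\begin{equation}
\label{hdrift}
\D h=\xi\,\mathbf c+O(|h|),\qquad h_T=0,
\end{equation}
with a constant vector $\mathbf c$. More precisely, \eqref{Hdiff} gives
\begin{equation}
\label{back}
\left\{
\begin{aligned}
& \D\ph=(\La+\al)\ph-\al\hat\psi-\ga\hat w-\Gamma\xi,\\
& \D\hat\psi=(\La+q)\hat\psi-q\ph,\\
& \D\hat w=(q+\be)\hat w+\be_Uw^*\xi+\eta(\hat\psi-\ph)+\la(\psi^+-\ph^+),
\end{aligned}
\right.
\end{equation}
with $\al,\be,\ga$ evaluated at $y_t$.

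Let $M=h-h_0-\int\D h\,dt$. From \eqref{hdrift}, Gronwall's lemma and the inequalities of Doob and Burkholder--Davis--Gundy we get, for each $p\in(1,2]$,
\begin{equation}
\label{Lp}
\sup_t\E|h_t|^p+\E[M]_T^{p/2}\le C\|\xi\|_p^p .
\end{equation}
The process $h+\Gamma^{-1}\ph\,\mathbf c$ vanishes at $T$ and has drift $O(|h|)$, so that $\E|h_t|\le C\E|\ph_t|+C\int_t^T\E|h_r|\,dr$. Also $\hat\psi_t=q\E_t\int_t^Te^{-(\La+q)(r-t)}\ph_r\,dr$. Hence
\begin{equation}
\label{L1}
\|h\|_1\le C\|\ph\|_1,\qquad \la\|\hat\psi\|_1\le q\|\ph\|_1 .
\end{equation}
We note also that the contribution of the susceptible owners to $N^{-1}\sum_i\rho^i$ is
\begin{equation}
\label{rhoS}
\rho^S=\la(x_{US}\ph^++z\ph^-)-\ph\,(a-b)=\ph^+(A(x)-a)+\ph^-(a+B(x)).
\end{equation}

The next estimate connects Nash equilibria with the regret. The factor $\|\xi\|_p$ is essential, because we shall need $\ep=o(1/N)$.

\begin{prop}
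\label{propregret}
Let $\eta>0$ and $p\in(1,2]$. Every $\de$-Nash equilibrium satisfies
\[
\ep\le\de+CN^{-1/2}\|\xi\|_p .
\]
\end{prop}

\begin{proof}
Let $n^{il}$ count the jumps of computer $i$ into state $l$, and let $Q^{il}$ be its intensity under $\P$. In the filtration of a multivariate point process, every martingale is its initial value plus a stochastic integral with respect to the compensated process \cite{Ja}. So
\[
dG=-H(y,G)\,dt+\sum_{i,l}K^{il}(dn^{il}-Q^{il}dt)
\]
with bounded predictable $\R^\Sigma$-valued $K^{il}$. Let $n_i$ be the number of jumps of $X^i$ on $[0,T]$, and $S_i$ the sum of $|\Delta M|^2$ over these jumps. Then $\sum_iS_i=[M]_T$.

Let owner $i$ use any strategy $\tilde u$, and mark the resulting law, intensities and cost by a tilde. Only her switching intensity changes, and it stays in $[\eta,\eta+\la]$. So $\tilde\P$ is equivalent to $\P$, and
\[
d\tilde\P/d\P\le e^{\la T}(1+\la/\eta)^{n_i}.
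\]
We keep $G$ as the same functional of the path. In the $\tilde\P$-drift of $G_t(X^i_t)$ the jumps of the other computers cancel with their compensators, and we obtain
\[
\tilde J^i=\E G_0(X^i_0)+\tilde\E\int_0^T\tilde\rho^i\,dt
+\tilde\E\int_0^T\sum_l\bigl[\tilde Q^{il}K^{il}(l)-Q^{il}K^{il}(X^i)\bigr]dt,
\]
where $\tilde\rho^i=\la(\tilde ud^i-\min(d^i,0))$. Since $Q^{il}\le C\tilde Q^{il}$, the modulus of the last term is at most
\[
C\tilde\E\sum_l\int_0^T|K^{il}|\,dn^{il}\le C\tilde\E\sqrt{n_iS_i}\le C(\E S_i^{p/2})^{1/p}.
\]
The last step is H\"older's inequality, as $n_i$ is dominated by a Poisson variable of bounded mean.

We apply this to $\tilde u=u^i$ and to $\tilde u_t=\1(d^i_{t-}<0)$, for which $\tilde\rho^i=0$. The Nash property gives $\E\int_0^T\rho^i\,dt\le\de+C(\E S_i^{p/2})^{1/p}$. By concavity,
\[
\frac1N\sum_i(\E S_i^{p/2})^{1/p}\le\Bigl(\E\bigl([M]_T/N\bigr)^{p/2}\Bigr)^{1/p},
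\]
and \eqref{Lp} completes the proof.
\end{proof}

\section{Analysis of the deviations from the fixed point}
\label{secdev}

We first construct a weight adapted to the nonlinear infection rates. Choose a smooth function $m$ on $[0,1]$, equal to $y^\infty$ near $y^\infty$, such that
\[
\frac{\al(y)}{q+\al(y)}<m(y)<\frac{\be(y)}{q+\be(y)},\qquad
(y-m(y))(y-y^\infty)>0\quad\hbox{for }y\ne y^\infty .
\]
For each $y$ these conditions define an open interval of values of $m$. It is nonempty, because $\al/(q+\al)<y$ for $y>y_D$ and $y<\be/(q+\be)$ for $y<y_U$. Near $y^\infty$ it contains $y^\infty$. So $m$ is obtained by a partition of unity.

Let $\chi_\infty$ solve $\chi_\infty=(y-m)\chi_\infty'$ and equal $y-y^\infty$ near $y^\infty$. Then $\chi_\infty'>0$ on $[0,1]$. Put $\chi=\chi_\infty-\chi_\infty(y^*)$ and
\[
p_+=-\frac{(q+\al)\chi+\chi'f_D}{\ga},\qquad p_-=\frac{(q+\be)\chi+\chi'f_U}{\ga}.
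\]
With $\chi_\infty$ in place of $\chi$, the numerators are $\chi_\infty'(\al-(q+\al)m)<0$ and $\chi_\infty'(\be-(q+\be)m)>0$. As $\chi_\infty(y^*)\to0$ for $\la\to\infty$, we have for large $\la$
\begin{equation}
\label{weight}
p_\pm\ge c_1,\qquad \xi\chi(y)\ge c_1\xi^2\qquad\hbox{on }[0,1],
\end{equation}
with $c_1>0$ independent of $\la$.

\begin{prop}
\label{propenergy}
For any $\eta\ge0$ and any profile,
\[
\|\xi\|_2^2+\|h\|_1\le C(\ep+1/N).
\]
\end{prop}

\begin{proof}
Define
\[
\zeta(y,z)=-\frac{(q+\be)\chi+\chi'v}{\ga},\qquad
\Pi(y)=\Gamma\int_{y^*}^y\frac{(r-y^*)\chi'(r)}{\ga(r)}\,dr\ge0 .
\]
Then $\zeta(y^*,z^*)=0$. Using $v=f_U-\ga z$ and $f_U-f_D=\ga(1-y)$, we find
\begin{equation}
\label{pid}
\chi'z-\zeta=p_-,\qquad \chi+\zeta+\chi'x_{US}=p_+ .
\end{equation}
Consider the process $\mathcal L=\hat w\chi(y)-\ph\,\zeta(y,z)+\Pi(y)$. The first-order part of its drift is
\[
\chi\,\D\hat w+\hat w\chi'v-\zeta\,\D\ph-\ph\,(v\,\partial_y\zeta+\chi'a)+\Pi'v .
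\]
We substitute \eqref{back} and sort the terms into four groups.

(i) The coefficient of $\hat w$ is $(q+\be)\chi+\chi'v+\ga\zeta=0$.

(ii) The terms with the factor $\xi$ add up to
\[
\xi\Bigl(\be_Uw^*\chi+\Gamma\zeta+\frac{\Gamma\chi'v}{\ga}\Bigr)
=-\frac{\xi\chi}{\ga}\bigl(\nu w^*+\be_D\psi^*(q+\be)\bigr).
\]
For large $\la$ this is at most $-c\xi^2$, since $\nu>0$ and $\psi^*\to0$.

(iii) By \eqref{rhoS}, \eqref{pid} and \eqref{weight},
\[
-\la\ph^+\chi-\la\ph\zeta-\chi'\ph\,(a-b)=-\la(p_+\ph^++p_-\ph^-)+\chi'\rho^S\le-c_1\la|\ph|+C\rho^S .
\]

(iv) The remaining terms are
\[
\chi\bigl(\eta(\hat\psi-\ph)+\la\psi^+\bigr)-\zeta\bigl((2\eta+\al)\ph-\al\hat\psi\bigr)-\ph\,(v\,\partial_y\zeta+\chi'b).
\]
As $\psi^+\le|\hat\psi|$, they are bounded by $C_1(|\ph|+\la|\hat\psi|)$, with $C_1$ independent of $\la$ and $T$. By \eqref{L1} their integral is absorbed by that of (iii) when $\la$ is large.

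The function $\mathcal L$ is affine in $h$ and smooth in $x$, and $h$ jumps only when $X$ does. So each jump adds a second-order correction $O(|\Delta M|/N+N^{-2})$. The expected number of jumps is $O(N)$. By the Cauchy--Schwarz inequality and \eqref{Lp}, the expected sum of the corrections is $O(N^{-1/2}\|\xi\|_2+1/N)$. The same bound holds for $\E\mathcal L_0$, by \eqref{init}, \eqref{Lp} and $|\mathcal L_0|\le C(|h_0||x_0-x^*|+\xi_0^2)$. Finally $\mathcal L_T=\Pi(y_T)\ge0$. Therefore
\[
\|\xi\|_2^2+\|\ph\|_1\le C\bigl(\ep+N^{-1/2}\|\xi\|_2+1/N\bigr).
\]
It remains to use Young's inequality and \eqref{L1}.
\end{proof}

So far the bound on $\xi$ is on the usual scale $N^{-1/2}$. It can be improved because $\xi$ is essentially the derivative of $\ph$, which is of order $1/N$, while the second drift of $\xi$ is bounded. The next statement is a stochastic form of the Landau--Kolmogorov inequality.

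\begin{prop}
\label{proptail}
For any $\eta\ge0$, any profile and all $s>0$,
\begin{equation}
\label{tail}
\int_0^T\P\bigl(|\xi_t|^{1/2}+|z_t-z^*|>s\bigr)\,dt\le C(\ep+1/N)s^{-3}.
\end{equation}
Moreover, $\|x_{DI}-x_{DI}^*\|_2^2\le C(\ep+1/N)$.
\end{prop}

\begin{proof}
Put $\bar\ep=\ep+1/N$. We have $\D\xi=v$ and $|\D v|\le C$, and the martingale parts of $\xi$ and $v$ have variance $O(1/N)$ per unit time. Also
\begin{equation}
\label{vz}
v=-\ga^*(z-z^*)+O(|\xi|).
\end{equation}

Let $s\le T/4$ and $R_t=|\xi_t|+s|v_t|$. Since $\E_t\xi_{t+r}=\xi_t+rv_t+O(r^2)$, the first line of \eqref{back} gives
\[
\Gamma\Bigl(r\xi_t+\frac{r^2}2v_t\Bigr)=\ph_t-\E_t\ph_{t+r}+O\Bigl(r^3+\E_t\int_t^{t+r}|h_{t'}|\,dt'\Bigr).
\]
For $t\le T-2s$ we take $r=s$ and $r=2s$ and solve for $\xi_t$ and $v_t$. This yields $R_t\le C_2s^2+\Theta_t/s$, where $\Theta\ge0$ and
\[
\E\int_0^{T-2s}\Theta_t\,dt\le C\|h\|_1\le C\bar\ep .
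\]
By Markov's inequality, the set $\{t\le T-2s,\ R_t>(C_2+1)s^2\}$ has $dt\otimes\P$-measure at most $C\bar\ep s^{-3}$.

For $t>T-2s$ we have $R_t\le3R_{t-2s}+Cs^2+\Theta'_t$, where $\Theta'_t$ comes from the martingale increments and $\E(\Theta_t')^2\le Cs/N$. Thus $\P(\Theta'_t>s^2)\le C/(Ns^3)$. Altogether, for some $C_3$,
\[
\int_0^T\P(R_t>C_3s^2)\,dt\le C\bar\ep s^{-3}.
\]
After enlarging $C_3$, the event is empty for $s>T/4$. Rescaling $s$ and using \eqref{vz} we get \eqref{tail}.

For the last assertion, note that $0\le e\le\la$. Where $|\hat\psi|\le|\psi^*|/2$, the infected owners contribute $|\psi|e\ge|\psi^*|e/2$ to $N^{-1}\sum_i\rho^i$. Hence $\|e\|_1\le C(\ep+\|h\|_1)\le C\bar\ep$. By \eqref{kin} and \eqref{vz}, the process $\omega=x_{DI}-x^*_{DI}+\al^*\xi/\ga^*$ has the drift
\[
\D\omega=-(\La+q)\omega+e+O(|\xi|).
\]
So $\D(\omega^2)\le C(e+\xi^2+1/N)$ and $\sup_t\E\omega_t^2\le C\bar\ep$. Together with $\|\xi\|_2^2\le C\bar\ep$ this proves the claim.
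\end{proof}

\section{Analysis of the limiting system}
\label{seclim}

Let $\sigma^2=2qy^*$, and let $A,B$ be given by \eqref{const}. The fluctuations will be described by the system
\begin{equation}
\label{limit}
\left\{
\begin{aligned}
& dY=-\ga^*Z\,ds+\sigma\,dW,\\
& d\Phi=-Y\,ds+d\mathcal M,\\
& \dot Z\in[-B,A],\qquad \dot Z=A\ \hbox{ if }\Phi>0,\qquad \dot Z=-B\ \hbox{ if }\Phi<0 .
\end{aligned}
\right.
\end{equation}
Here $Y$ is the excess of infection, $Z$ is the excess of defense, and $\Phi$ is the value of being defended.

A {\it stationary solution} of \eqref{limit} is a process $(Y,Z,\Phi,W)$, indexed by $s\in\R$, with the following properties. The process $\Phi$ is c\`adl\`ag, $Z$ is Lipschitz, and the last line holds for almost all $s$. The triple $(Y,Z,\Phi)$ is stationary jointly with the increments of $W$, and $\E(|Y_0|+|\Phi_0|)<\infty$. Finally, let $\mathcal G_s$ be generated by $Y,Z,\Phi$ and the increments of $W$ up to time $s$. With respect to this filtration $W$ has Brownian increments and $\mathcal M$ has martingale increments. We do not require $\mathcal M$ to be continuous or to be driven by $W$, because the owners may coordinate on any feature of the history.

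\begin{prop}
\label{propunique}
All stationary solutions of \eqref{limit} have the same law of $(Y,Z)$. Neither $Y_0$ nor $Z_0$ is almost surely zero, and the process $Z$ is not Gaussian.
\end{prop}

\begin{proof}
Realize two stationary solutions with the same $W$ and conditionally independent given $W$. The pair is again stationary. Let $F_1,F_2$ be bounded and measurable with respect to $\mathcal G^1_s$ and $\mathcal G^2_s$. Then $\E[F_2|W]$ depends only on the increments of $W$ up to $s$. So for $s'>s$
\[
\E\bigl[F_1F_2(\mathcal M^1_{s'}-\mathcal M^1_s)\bigr]=\E\bigl[F_1\E[F_2|W](\mathcal M^1_{s'}-\mathcal M^1_s)\bigr]=0 .
\]
Thus $\mathcal M^1$, and likewise $\mathcal M^2$, has martingale increments in the joint filtration, which we denote by $\mathcal G_s$.

Mark the differences of the two solutions by a bar. The noise cancels:
\[
\dot{\bar Y}=-\ga^*\bar Z,\qquad |\dot{\bar Z}|\le A+B,\qquad \bar\Phi\dot{\bar Z}\ge0 .
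\]
Hence $R=(|\bar Y|+\bar Z^2)^{1/2}$ is Lipschitz in $s$, with a deterministic constant $L$. The process $\mathcal H=\bar\Phi\bar Z-\bar Y^2/(2\ga^*)$ satisfies
\begin{equation}
\label{dH}
d\mathcal H=\bar\Phi\dot{\bar Z}\,ds+\bar Z\,d\bar{\mathcal M}.
\end{equation}
On each event $\{R_0\le n\}$ the processes $\bar Y,\bar Z$ are bounded on compact intervals, so there $\mathcal H$ is a submartingale for $s\ge0$.

We claim that $\mathcal H$ is constant. It is stationary but need not be integrable, so we use a cutoff. Let $F(r)=\log(1+e^r)$ and $c_n(r)=\min(1,(2-r/n)^+)$. Then $0<F(\mathcal H)\le1+|\bar\Phi|R$. By stationarity, for $s>0$,
\[
\E\bigl[c_n(R_0)(F(\mathcal H_s)-F(\mathcal H_0))\bigr]=\E\bigl[(c_n(R_0)-c_n(R_s))F(\mathcal H_s)\bigr].
\]
The right side is at most
\[
\frac{Ls}n\,\E\bigl[\bigl(1+(2n+Ls)|\bar\Phi_s|\bigr)\1(R_s\ge n-Ls)\bigr],
\]
which tends to zero as $n\to\infty$. On the left, $\E[F(\mathcal H_s)|\mathcal G_0]-F(\mathcal H_0)$ is nonnegative by Jensen's inequality, so it vanishes by monotone convergence. Since $F$ is increasing and strictly convex, $\mathcal H_s=\mathcal H_0$ almost surely, as claimed.

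Both terms in \eqref{dH} must therefore vanish: $\bar\Phi\dot{\bar Z}=0$ almost everywhere, and $\int\bar Z^2d[\bar{\mathcal M}]=0$. On any open interval where $\bar Z\ne0$, the process $\bar{\mathcal M}$ is constant, so that $\ddot{\bar\Phi}=\ga^*\bar Z\ne0$. Hence $\bar\Phi$ has at most two zeros in this interval, and $\bar Z$ is constant there. By continuity, $\bar Z$ is constant on $[0,\infty)$.

Now $\bar Y_s-\bar Y_0=-\ga^*\bar Z_0s$ is tight in $s$, which forces $\bar Z=0$. So $\bar Y$ is constant, and by stationarity
\[
\E|\bar Y_0|=\E[\bar\Phi_0\,{\rm sgn}\,\bar Y_0]-\E[\bar\Phi_1\,{\rm sgn}\,\bar Y_1]=0 .
\]
This proves uniqueness.

The process $Y$ is not zero, since it has a nonzero quadratic variation. If $Z$ were Gaussian, and in particular if it were zero, its bounded increments would be deterministic, hence zero by stationarity. Then $Y_s-Y_0=-\ga^*Z_0s+\sigma(W_s-W_0)$ would not be tight in $s$, which contradicts stationarity.
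\end{proof}

\section{Fluctuations in the $N$-player game}
\label{secmain}

Let $\theta=N^{-1/3}$, and let $\tau$ be uniform on $[0,T]$ and independent of the game. Extending $x_t$ by constants outside $[0,T]$, put
\[
Y^N_s=N^{2/3}(y_{\tau+\theta s}-y^*),\qquad Z^N_s=N^{1/3}(z_{\tau+\theta s}-z^*),\qquad s\in\R .
\]

\begin{theorem}
\label{thmain}
Let $\eta\ge0$, let \eqref{gap} hold and let $\la$ be large. Then \eqref{limit} has a stationary solution, and the law of $(Y,Z)$ is unique and not Gaussian. Fix $T>0$ and consider the games with costs \eqref{cost} and initial laws satisfying \eqref{init}. For any sequence of profiles with mean regret $\ep=o(1/N)$, in particular for any consistent profiles, the following hold as $N\to\infty$.

(1) The processes $(Y^N,Z^N)$ converge in law to $(Y,Z)$, uniformly on compact intervals. The finite-dimensional distributions have the same limit if $z-z^*$ is replaced by $x_D-x_D^*$.

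(2) The numbers $n_I=Ny$ of infected and $n_D=Nx_D$ of defended computers satisfy
\[
\frac1T\int_0^T\E|n_I(t)-Ny^*|^p\,dt\sim N^{p/3}\,\E|Y_0|^p,\qquad 0<p<3/2,
\]
\[
\frac1T\int_0^T\E|n_D(t)-Nx_D^*|^p\,dt\sim N^{2p/3}\,\E|Z_0|^p,\qquad 0<p<3,
\]
where the constants $\E|Y_0|^p$ and $\E|Z_0|^p$ are finite and positive.
\end{theorem}

\begin{proof}
By Propositions \ref{propenergy}, \ref{proptail} and by \eqref{Lp},
\begin{equation}
\label{apriori}
\|h\|_1\le C\theta^3,\qquad \|\xi\|_{4/3}+\|h\|_{4/3}\le C\theta^2 .
\end{equation}

{\it Step 1: uniform integrability.} A bound on $N\ph$ in $L^1$ alone would not preserve the martingale property in the limit. Extend $\ph$ and $\D\ph$ by zero beyond $T$, fix $\ell>0$, and put
\[
f_t=N\ph_t,\qquad I_t=N\int_t^{t+\theta\ell}\D\ph_r\,dr,\qquad \Xi_t=f_{t+\theta\ell}-f_t-I_t .
\]
Then $\E_t\Xi_t=0$. By \eqref{apriori}, the norms $\|f\|_1$, $\|I\|_{4/3}$ and $\|\Xi\|_1$ are bounded uniformly in $N$. For $F(r)=|r|^{5/4}$ we have
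\[
F(f_t)+F'(f_t)\Xi_t+\frac{c\,\Xi_t^2}{(|f_t|+|\Xi_t|)^{3/4}}\le F(f_t+\Xi_t)
\le F(f_{t+\theta\ell})+C\bigl(|f_{t+\theta\ell}|^{1/4}|I_t|+|I_t|^{5/4}\bigr).
\]
Take expectations and integrate over $[0,T]$. The term with $F'$ vanishes, and $\int_0^TF(f_{t+\theta\ell})\,dt\le\int_0^TF(f_t)\,dt$. The last term is bounded by H\"older's inequality. So $\Xi^2(|f|+|\Xi|)^{-3/4}$ is bounded in $\|\cdot\|_1$. Writing
\[
|\Xi|^{8/7}=\bigl(\Xi^2(|f|+|\Xi|)^{-3/4}\bigr)^{4/7}(|f|+|\Xi|)^{3/7}
\]
and using H\"older's inequality again, we get
\begin{equation}
\label{UI}
\|\Xi\|_{8/7}\le C_\ell .
\end{equation}

{\it Step 2: tightness.} We may take $\tau$ uniform on $[\sqrt\theta,T-\sqrt\theta]$, which changes its law by $o(1)$ in total variation. For $s$ in a compact interval and large $N$, the time $\tau+\theta s$ then lies in $[0,T]$ and has density at most $2/T$. Let $\Phi^N_s=N\ph_{\tau+\theta s}/\Gamma$ and $a^N_s=a_{\tau+\theta s}$. We use the filtration generated by $\tau$ and the history up to $\tau+\theta s$. By \eqref{kin}, \eqref{vz} and \eqref{back},
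\[
\begin{aligned}
& dY^N=\bigl(-\ga^*Z^N+O(\theta|Y^N|)\bigr)ds+\sigma\,dW^N,\\
& dZ^N=a^Nds+d\mathcal K^N,\\
& d\Phi^N=\bigl(-Y^N+O(\theta^{-2}|h_{\tau+\theta s}|)\bigr)ds+d\mathcal M^N,
\end{aligned}
\]
where $W^N,\mathcal K^N,\mathcal M^N$ vanish at $s=0$ and have martingale increments. Both error terms have expectation $O(\theta)$ by \eqref{apriori}. The variance of $\mathcal K^N$ is $O(\theta^2)$ per unit time. Infections and recoveries occur at the total rate $N(v+2qy)$, so
\[
d\langle W^N\rangle/ds=(v+2qy)/\sigma^2 .
\]
This is bounded and tends to $1$ in probability, and the jumps of $W^N$ have size $\theta/\sigma$. By the martingale central limit theorem (\cite{EK}, Theorem 7.1.4), $W^N$ converges to a Brownian motion.

The pair $(Y^N_0,Z^N_0)$ is tight by \eqref{tail}, and $a^N$ is bounded. Hence $(Y^N,Z^N,W^N,\int a^Nds)$ is tight, with continuous limit points. For $\Phi^N$ we use the criterion of Meyer and Zheng \cite{MZ}: c\`adl\`ag processes whose first moments and conditional variations are uniformly bounded on compact intervals are tight in the space of c\`adl\`ag paths with convergence in Lebesgue measure. The conditional variation is at most the expected integral of the modulus of the drift, so \eqref{apriori} gives both bounds.

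{\it Step 3: identification.} Let $(Y,Z,\Phi,W)$ be a limit point. By the Skorokhod representation we may assume that a subsequence converges almost surely. Passing to a further subsequence, $\Phi^N_s\to\Phi_s$ almost surely for all $s$ in a set $\mathcal T$ of full measure.

A fixed shift of $s$ changes the law of $\tau$ by $O(\theta)$ in total variation, so the limit is stationary. Fatou's lemma gives $\E(|Y_0|+|\Phi_0|)<\infty$. The first line of \eqref{limit} follows from Step 2.

By \eqref{UI}, the increments of $\mathcal M^N$ between two fixed times are uniformly integrable. We test them against bounded continuous functions of finitely many earlier values, all times being in $\mathcal T$. This shows that $\mathcal M=\Phi-\Phi_0+\int_0^{\cdot}Y\,ds$ has martingale increments on $\mathcal T$. The property extends to all times, since $\Phi$ is right continuous and the identically distributed variables $\Phi_s$ are uniformly integrable. The increments of $W^N$ have bounded fourth moments, so the same test and L\'evy's theorem show that $W$ is Brownian with respect to $\mathcal G_s$.

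Next, $A(x_{\tau+\theta s})\to A$ and $B(x_{\tau+\theta s})\to B$ in probability, and $a^N\to\dot Z$ weakly. So $\dot Z\in[-B,A]$. Both summands in the last expression in \eqref{rhoS} are nonnegative, and $N\|\rho^S\|_1\le N\ep\to0$. Hence, for each $\ell$,
\[
\E\int_{-\ell}^{\ell}\bigl[\min((\Phi^N)^+,1)(A-a^N)+\min((\Phi^N)^-,1)(a^N+B)\bigr]ds\to0 .
\]
The truncated factors converge boundedly almost everywhere, so the same integral for $(\Phi,\dot Z)$ vanishes. This is the last line of \eqref{limit}.

Thus every limit point is a stationary solution. Proposition \ref{propunique} gives the uniqueness of its law and the convergence of the whole sequence $(Y^N,Z^N)$. By Proposition \ref{proptail}, $\theta^{-1}\|x_{DI}-x^*_{DI}\|_2\to0$, which completes the proof of (1).

For (2), return to $\tau$ uniform on $[0,T]$. Proposition \ref{proptail} and the bound $|x_{DI}-x^*_{DI}|\le1$ give
\[
\P(|Y^N_0|>r)\le Cr^{-3/2},\qquad \P\bigl(\theta^{-1}|x_D(\tau)-x_D^*|>r\bigr)\le Cr^{-3}.
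\]
So the stated moments converge. Their limits are positive by Proposition \ref{propunique}.
\end{proof}

It remains to apply this to strategic owners. Let $\eta>0$ and consider a $\de$-Nash equilibrium. Proposition \ref{propregret} with $p=2$ and Proposition \ref{propenergy} give
\[
\ep\le\de+CN^{-1/2}(\ep+1/N)^{1/2},
\]
whence $\ep\le C(\de+1/N)$. Then \eqref{tail} yields $\|\xi\|_{4/3}\le C(\de+1/N)^{2/3}$. A second use of Proposition \ref{propregret}, now with $p=4/3$, gives
\[
\ep\le\de+CN^{-1/2}(\de+1/N)^{2/3}.
\]
The right side is $o(1/N)$ whenever $\de$ is. We have arrived at the following result.

\begin{theorem}
\label{thnash}
Let $\eta>0$, let \eqref{gap} and \eqref{init} hold, let $\la$ be large and fix $T>0$. Every Nash equilibrium of the game with costs \eqref{cost} has mean regret at most $CN^{-7/6}$. Conclusions (1) and (2) of Theorem \ref{thmain} hold for every sequence of Nash equilibria, and more generally for every sequence of $\de_N$-Nash equilibria with $N\de_N\to0$.
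\end{theorem}

\begin{remark}
(1) By Proposition \ref{propexist}, neither theorem is vacuous.
(2) Measure time in units of $s_0=(\sigma/(\ga^*A))^{2/3}$, $Y$ in units of $\sigma\sqrt{s_0}$ and $Z$ in units of $As_0$. By uniqueness, the limiting law then depends on the parameters of the model only through the ratio $B/A$.
(3) Since $Y$ is not zero, neither is $\Phi$. So for a positive fraction of time $\dot Z$ takes an extreme value, which means that almost all susceptible owners are aiming at the same state of defense.
\end{remark}

\section{Discussion}
\label{secdisc}

In the setting above, the mixed solution correctly predicts the proportions of the four states, but rational owners do not sustain it by independent randomization. They react collectively to small changes in the infection level, in waves of duration $N^{-1/3}$. In particular, the time-averaged mean square deviation of the demand for the defense system is of order $N^{4/3}$, against $N$ for independent owners.

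Our results leave several cases untreated. The initial and terminal data were matched to the stationary solution, and the limit was taken at a random time. Other data would require an analysis of how the equilibrium enters and leaves the regime of indifference. The condition $\eta>0$ was needed only in Proposition \ref{propregret}. Lower bounds on the rates are customary, see e.g.\ \cite{CP}, and without them threats can destroy even the law of large numbers in other finite-state games \cite{DGG}. We make no claim about all Nash equilibria for $\eta=0$, nor about the model with four distinct contagion coefficients or unequal recovery rates.

There are also questions about system \eqref{limit} itself. We have not shown that $\P(\Phi_0=0)=0$, which would mean that in the limit the owners are indifferent at almost no time. Nor do we know the true tails of $Y_0$ and $Z_0$; the restrictions on $p$ in Theorem \ref{thmain} come from our method.

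\end{document}
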